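# CLOSED ORDERINGS AND THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang characterized the hidden Z-matrices as those $M$ for which every feasible linear complementarity problem $(q,M)$ has a least-element solution under the ordering induced by one simplicial cone. We replace the cone ordering by an arbitrary closed partial ordering, which need have no linear structure. For every real square $M$, we show that such an ordering exists if and only if there is a matrix $G$, independent of $q$, with this property: whenever $(q,M)$ is feasible, minimizing $\max_j (Gx)_j$ over its feasible set yields exactly one point, and that point solves $(q,M)$. Equivalently, a fixed simplicial cone suffices once a single variable is adjoined. The hidden Z-matrices are those for which $G$ can have one row. In general exponentially many rows may be needed. The P-matrices in the enlarged class are closed under transposition and include all symmetric positive definite matrices. Closedness of the ordering cannot be omitted.

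AMS Subject Classification: 90C33, 90C05, 06A06, 52A41

Key Words: closed orderings, least elements, linear complementarity, hidden Z-matrices.

## EXPLANATION

Some complementarity problems are solved by the smallest feasible point, provided that "smallest" is suitably interpreted. The known theory covers interpretations given by a linear change of coordinates. Here every way of comparing points that is preserved under limits is allowed. More problems are covered, yet each of them still reduces to a linear program, possibly a large one.

## 1. INTRODUCTION

Cottle and Veinott [5] characterized K-matrices by least-element solutions of linear complementarity problems, and Tamir [16] did the same for Z-matrices. Mangasarian [9] found wider classes whose problems can be solved as linear programs. Cottle and Pang [3] explained his results by least elements and introduced the class $\mathcal C$, now called the hidden Z-matrices. Pang [12] proved the converse: least-element solutions under a simplicial cone ordering occur only for matrices in $\mathcal C$.

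Later work described $\mathcal C$, or the P-matrices in it, through the dual linear program [8], [11], [13]. The theory was also carried over to block matrices [10] and vector lattices [2]. The orderings in these studies are induced by cones, and the objective functions are linear.

The notion of a least element requires no cone. One may therefore ask which matrices arise when the ordering is merely closed. We answer this for all real square matrices. Consider the linear program

$$\text{minimize } t\quad\text{subject to}\quad x\ge0,\quad q+Mx\ge 0,\quad Gx\le te. \tag{1.1}$$

Let $\mathcal C_m$ consist of those $M$ for which some $G$ with $m$ rows has the following property: for every feasible $(q,M)$, the program (1.1) has a unique optimal solution, and its $x$-part solves $(q,M)$. Put $\mathcal C_\infty=\bigcup_m\mathcal C_m$. Our main result, Theorem 4.2, says that closed orderings yield exactly $\mathcal C_\infty$. Translation-invariant orderings, closed or not, yield exactly $\mathcal C_1=\mathcal C$. We obtain no upper bound on $m$, and we make no claim of polynomial solvability.

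Several ideas are borrowed. Recovering a convex objective from an ordering is in the spirit of Afriat [1], who treated finitely many budget sets. Taking the supremum of the lengths of trajectories is a device from the stability theory of linear inclusions [17]. The patching of local functions by maxima follows Richberg [14]. The passage to the transpose resembles the duality of Dupuis and Ramanan [6] for the Skorokhod problem. The main new ingredients are a length estimate for descending chains and a splitting property, which produces convexity where none was assumed.

Section 2 fixes the notation and lists the known results that we use. Section 3 leads from a closed ordering to a polyhedral convex function. Section 4 contains the characterization, its consequences for P-matrices, and three examples.

## 2. BACKGROUND

### 2.1. Basic Definitions and Notations

For $x\in R^n$, we write $|x|=\sum|x_i|$ and $\|x\|$ for the Euclidean norm. The positive and negative parts of $x$ are $x^+$ and $x^-$, and its support is $\operatorname{supp}x$. The vector of ones is $e$, and $e^k$ is the $k$-th unit vector. For an index set $\alpha$, the complement is $\bar\alpha$, the indicator vector is $e^\alpha$, and $R^\alpha$ is the space of vectors supported in $\alpha$. A function is *polyhedral* if it is the maximum of finitely many linear forms. It is *sublinear* if it is convex and positively homogeneous.

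Given $M\in R^{n\times n}$, let

$$X(q,M)=\{x\ge0: q+Mx\ge0\},\qquad Q=\{q: X(q,M)\neq\emptyset\}.$$

The problem $(q,M)$ asks for $x\in X(q,M)$ with $x^T(q+Mx)=0$. The set $Q$ is a polyhedral cone containing $R^n_+$. Define

$$\Phi(z)=z^--Mz^+,\qquad O_\beta=\{z: z_\beta\ge0,\ z_{\bar\beta}\le0\}.$$

The solutions of $(q,M)$ are the vectors $z^+$ with $\Phi(z)=q$. On the orthant $O_\beta$ the map $\Phi$ is linear, and it is nonsingular there exactly when $M_{\beta\beta}$ is. The empty matrix counts as nonsingular.

A partial ordering $\preceq$ of $R^n$ is *closed* if $\{(x,y):x\preceq y\}$ is closed. It is *translation-invariant* if $x\preceq y$ implies $x+z\preceq y+z$ for all $z$. It is *adapted* to $M$ if, for every $q\in Q$, the set $X(q,M)$ has a least element and this element solves $(q,M)$. A pointed convex cone $C$ induces the ordering $x\preceq y\iff y-x\in C$. The cone is *simplicial* if it is generated by a basis.

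A Z-matrix has nonpositive off-diagonal entries, and a P-matrix has positive principal minors. The class $\mathcal C$ consists of those $M$ for which there are Z-matrices $X,Y$ and vectors $r,s\ge0$ with

$$MX=Y,\qquad r^TX+s^TY>0. \tag{2.1}$$

### 2.2. Known Results

**Theorem 2.1.** (Pang [12]) $M\in\mathcal C$ if and only if the ordering induced by some simplicial cone is adapted to $M$.

**Theorem 2.2.** (See [4]) The following are equivalent:

(2.2a) $M$ is a P-matrix.

(2.2b) $(q,M)$ has exactly one solution for every $q\in R^n$.

(2.2c) Every $u\ne0$ satisfies $u_i(Mu)_i>0$ for some $i$.

Transposes, principal submatrices and Schur complements of P-matrices are P-matrices.

**Theorem 2.3.** (A consequence of Hoffman's error bound; see [7]) If $q^j\to q$ in $Q$, then every point of $X(q,M)$ is a limit of points $y^j\in X(q^j,M)$.

**Theorem 2.4.** ([15, Sections 10, 13 and 20]) A finite, lower semicontinuous, sublinear function on a polyhedral cone is continuous there and is the supremum of its linear minorants.

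We also use invariance of domain and the homotopy invariance of the Brouwer degree (see [7]).

## 3. FEASIBLE SETS HAVING LEAST ELEMENTS

We begin by showing that the least elements are organized by a family of complementary bases.

**Definition 3.1.** A family $\mathcal B$ of index sets is a *tiling* for $M$ if $\Phi$ maps $S=\bigcup_{\beta\in\mathcal B}O_\beta$ one-to-one onto $Q$. We denote the inverse map by $\zeta:Q\to S$ and put $x(q)=\zeta(q)^+$.

For a tiling, each $M_{\beta\beta}$ with $\beta\in\mathcal B$ is nonsingular, and $x(q)$ solves $(q,M)$. The map $\zeta$ is continuous and piecewise linear on the convex set $Q$, hence Lipschitz. By invariance of domain,

$$\zeta(\operatorname{int}Q)\subseteq\operatorname{int}S. \tag{3.1}$$

Membership in $S$, or in $\operatorname{int}S$, depends only on the signs of the components.

**Proposition 3.2.** If a closed ordering is adapted to $M$, then $M$ has a tiling for which $x(q)$ is the least element of $X(q,M)$ for every $q\in Q$.

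**Proof:** Let $\bar x$ be the least element of $X(q,M)$, and put $\zeta(q)=\bar x-(q+M\bar x)$. Then $\Phi(\zeta(q))=q$. By Theorem 2.3 and closedness of the ordering, a limit of least elements is a least element. Hence $\zeta$ has a closed graph.

For $q\in Q$ outside finitely many hyperplanes, $\zeta(q)$ is interior to an orthant on which $\Phi$ is nonsingular. Let $\mathcal B$ index the orthants that occur in this way. For these $q$ we have $|\zeta(q)|\le L|q|$ with a fixed $L$. They are dense in $Q$, so the closed graph extends the bound to all of $Q$. Thus $\zeta$ is continuous, and $\zeta(Q)\subseteq\bigcup_{\beta\in\mathcal B}O_\beta$.

The set $\zeta(Q)=\{z:\zeta(\Phi(z))=z\}$ is closed. Let $\beta\in\mathcal B$ and $z\in\zeta(Q)\cap\operatorname{int}O_\beta$. For $z'$ near $z$, both $z'$ and $\zeta(\Phi(z'))$ lie in $O_\beta$. They have the same image under $\Phi$, so they coincide. Therefore $\zeta(Q)$ meets $\operatorname{int}O_\beta$ in a nonempty set that is relatively open and closed. It follows that $O_\beta\subseteq\zeta(Q)$. ∎

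Fix a tiling $\mathcal B$ for the rest of this section. We need the comparisons that it forces, together with their local versions near each face of $R^n_+$.

**Definition 3.3.** For an index set $\alpha$, let $V_\alpha=\{x:x_{\bar\alpha}\ge0\}$. For $x,y\in V_\alpha$, write $x\lhd_\alpha y$ if there is $\beta\in\mathcal B$ with

$$\alpha\subseteq\beta,\qquad x_{\bar\beta}=0,\qquad (My-Mx)_\beta\ge0 .$$

An *$\alpha$-chain* from $x^0$ to $x^N$, where $N\ge0$, is a sequence in $V_\alpha$ with $x^t\lhd_\alpha x^{t-1}$ for $1\le t\le N$. Its length is $\operatorname{len}=\sum_t|x^t-x^{t-1}|$. We omit $\alpha$ when it is empty.

These relations have three elementary properties.

(R1) $x\lhd y$ if and only if $x=x(q)$ and $y\in X(q,M)$ for some $q$.

(R2) $\lhd_\alpha$ is closed, and it is invariant under positive scaling and under translation by $R^\alpha$.

(R3) Let $\alpha\subseteq\gamma$ and $x,y\in V_\alpha$. Then $x\lhd_\gamma y$ implies $x\lhd_\alpha y$. The converse holds if $x_{\gamma\setminus\alpha}>0$.

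For the "only if" part of (R1), take $q=(Mx-My)^+-Mx$. The other assertions follow directly from the definitions.

**Proposition 3.4.** Suppose that $\mathcal B$ comes from a closed ordering $\preceq$ as in Proposition 3.2. For each $\alpha$ there is a constant $K$ such that every $\alpha$-chain satisfies

$$\operatorname{len}\le K\big(|x^0-x^N|+|x^0_{\bar\alpha}|\big). \tag{3.2}$$

**Proof:** We use downward induction on $\alpha$. Write $h(x)=|x_{\bar\alpha}|$. By (R1) and (R3), an $\alpha$-chain from $y$ to $x$ that lies in $R^n_+$ gives $x\preceq y$. By (R2), chains may be scaled and translated along $R^\alpha$.

*Step 1.* There is $K_1$ such that every term $z$ of an $\alpha$-chain from $y$ to $x$ satisfies

$$|z-y|\le K_1\big(|x-y|+h(y)\big). \tag{3.3}$$

Otherwise there are chains with $y_\alpha=0$ and $\max|z-y|=1$ whose endpoints tend to $0$. Adding $e^\alpha$ places them in $R^n_+$. In the limit we obtain $e^\alpha\preceq e^\alpha+z\preceq e^\alpha$ with $|z|=1$, contrary to antisymmetry.

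*Step 2.* Let $A=\{a\in R^\alpha:a_\alpha>0\}$. Let $\Gamma$ consist of all $u\in R^\alpha$ such that $a\preceq a+tu$ whenever $t\ge0$ and $a,a+tu\in A$. This is a closed pointed cone. It is convex, because a segment in $A$ with direction $u+v$ can be followed by short alternating steps in the directions $u$ and $v$. Choose $\ell$ with $\ell^Tu\ge2|u|$ on $\Gamma$. We claim that, for some $K_2$, every $\alpha$-chain from $y$ to $x$ satisfies

$$|y-x|\le\ell^T(y-x)+K_2\big(h(x)+h(y)\big). \tag{3.4}$$

Otherwise, normalizing by $|y-x|=1$ and $x_\alpha=0$, we find chains with $x\to0$ and $y\to u\in R^\alpha$, where $|u|=1$ and $\ell^Tu\le1$. By (3.3), they lie in a fixed ball. Hence $a\preceq a+tu$ for $a\in A$ and small $t>0$, locally uniformly in $a$. Subdividing segments shows that $u\in\Gamma$, a contradiction.

Let $\Psi(y)$ be the supremum of $\ell^Tx-K_2h(x)$ over the endpoints $x$ of all $\alpha$-chains from $y$. Then $\Psi$ does not increase along $\alpha$-chains. It is positively homogeneous, and translation by $a\in R^\alpha$ adds $\ell^Ta$ to it. By (3.4), $|\Psi(y)-\ell^Ty|\le K_2h(y)$. Thus every $\alpha$-chain from $y$ to $x$ satisfies

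$$|y-x|\le\Psi(y)-\Psi(x)+2K_2\big(h(x)+h(y)\big). \tag{3.5}$$

*Step 3.* Given an $\alpha$-chain, put $y^0=x^0$. Let $y^{j+1}$ be the first term after $y^j$ for which

$$d_j:=|y^{j+1}-y^j|>h(y^j)/2n .$$

Let $y^J$ be the last term so selected.

Consider the terms that follow $y^j$ and precede $y^{j+1}$, or all terms after $y^J$ if $j=J$. If $h(y^j)=0$, they equal $y^j$. This is always the case when $\bar\alpha$ is empty. If $h(y^j)>0$, choose $k\notin\alpha$ with $y^j_k\ge h(y^j)/n$. These terms have positive $k$-th component, so together with $y^j$ they form an $(\alpha\cup\{k\})$-chain. By induction, its length is at most a constant times $h(y^j)$. For $j<J$, the step that reaches $y^{j+1}$ has size at most $2d_j$. The total length is therefore at most a constant times $\sum_{j<J}d_j+h(y^J)$.

Put $D=|x^0-x^N|+h(x^0)$. By (3.3) and the bound on $\Psi$, each of $h(y^J)$, $d_j$ and $\Psi(x^0)-\Psi(x^N)$ is at most a constant times $D$. It remains to bound $\sum d_j$.

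*Step 4.* Call $j$ a *$\nu$-peak* if $d_l\le2d_j$ for all $l$ with $0\le l<J$ and $|l-j|\le\nu$. We claim that there is an integer $\nu\ge1$, independent of the chain, such that every $\nu$-peak with $\nu\le j<J-\nu$ satisfies

$$\Psi(y^{j-\nu})-\Psi(y^{j+\nu})\ge d_j/\nu . \tag{3.6}$$

Suppose not, and take a counterexample for each $\nu$. Renumber, scale and translate it so that $j=0$, $d_0=1$ and $y^0_\alpha=0$. For $|l|\le\nu$ we then have $d_l\le2$ and $h(y^l)\le4n$. A diagonal subsequence gives limits $\bar y^l$, for all integers $l$, with $|\bar y^1-\bar y^0|=1$. By the choice of the $y^j$ and by (3.5),

$$h(\bar y^l)\le2n|\bar y^{l+1}-\bar y^l|,\qquad |\bar y^l-\bar y^i|\le2K_2\big(h(\bar y^l)+h(\bar y^i)\big). \tag{3.7}$$

In particular, $(\bar y^l)$ is bounded. By (3.3), the chains from $y^l$ to $y^{l+1}$ eventually lie in a ball that does not depend on $l$. Hence one sufficiently large $a\in A$ satisfies $a+\bar y^{l+1}\preceq a+\bar y^l$ for all $l$.

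A bounded monotone sequence converges under a closed ordering, since any two of its cluster points precede each other. Thus $\bar y^l$ has limits as $l\to\pm\infty$. By (3.7), $h$ vanishes at both limits, and the limits coincide. Antisymmetry now makes $(\bar y^l)$ constant. This contradiction proves (3.6).

*Step 5.* For each $i$, choose $j$ to maximize $d_j2^{-|i-j|/\nu}$. Then $j$ is a $\nu$-peak and $d_i\le d_j2^{-|i-j|/\nu}$. So $\sum d_i$ is at most a constant times the sum of $d_j$ over the $\nu$-peaks. At most $2\nu$ peaks lie outside the range of (3.6), and each contributes at most a constant times $D$. By (3.6) and monotonicity of $\Psi$, the others contribute at most $2\nu^2(\Psi(x^0)-\Psi(x^N))$. This proves (3.2). ∎

The next proposition is an analogue of the Riesz decomposition property. It holds for every tiling.

**Proposition 3.5.** Let $y',y''\in V_\alpha$ and $x\lhd_\alpha y'+y''$. Then $x=x'+x''$ with $x'\lhd_\alpha y'$ and $x''\lhd_\alpha y''$.

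**Proof:** We first take $\alpha=\emptyset$ and prove in addition that

$$|x'-x''|\le L|y'-y''|, \tag{3.8}$$

where $L$ depends only on $M$ and $\mathcal B$. Let $\beta$ be as in Definition 3.3, and put $d=(M(y'+y''-x))_\beta\ge0$. If $\beta=\emptyset$, take $x'=x''=0$. Otherwise we may assume that $x,y',y''$ are positive on $\beta$. Indeed, we can add $te^\beta$ to $y'$ and $y''$, add $2te^\beta$ to $x$, and afterwards let $t\downarrow0$, using (R2) and $0\le x'\le x$.

For $v\in R^\beta$, define the following vectors of $R^\beta$:

$$x'=\min(v^+,x),\qquad x''=x-x',\qquad w'=v^-,\qquad w''=(v-x)^+ .$$

Put $z'=x'-w'-e^{\bar\beta}$ and $z''=x''-w''-e^{\bar\beta}$. Their positive parts are $x'$ and $x''$. Let $\Omega$ be the open set of those $v$ for which $z',z''\in\operatorname{int}S$. It contains $x/2$. For $0\le\tau\le1$, let

$$H_\tau(v)=\big[M(x'-x'')-\tau M(y'-y'')-2(w'-w'')\big]_\beta .$$

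Since $0\le x'\le x$ and $w'-w''=x'-v$, the zeros of $H_\tau$ are uniformly bounded. Consider a zero $v$ in the closure of $\Omega$. Then $z',z''\in S$.

Put $y'_\tau=(1-\tau)x/2+\tau y'$ and $q'=\Phi(x'-w'-Te^{\bar\beta})$, with $T$ large. The equation $H_\tau(v)=0$ gives

$$(q'+My'_\tau)_\beta=w''_\beta+\tau d/2\ge0,$$

and $(q'+My'_\tau)_{\bar\beta}>0$ by the choice of $T$. Hence $x'=x(q')\lhd y'_\tau$ by (R1). Moreover, $q'$ is a nonnegative combination of the generators $e^i$ and $-Me^i$ of $Q$. The coefficients of $e^i$ $(i\notin\beta)$ and $-Me^i$ $(i\in\beta)$ are positive, and these vectors form a basis. Thus $q'\in\operatorname{int}Q$, and (3.1) gives $z'\in\operatorname{int}S$. The same argument applies to $x''$ and $z''$. So $H_\tau$ has no zero on the boundary of $\Omega$.

At the same zero, put $u=x'-x''$. Define $\omega',\omega''\ge0$ to be $2w',2w''$ on $\beta$, and $(Mu)^+,(Mu)^-$ on $\bar\beta$. The vector $u^+-\omega'$ lies in every orthant that contains $z'$, and hence in $S$. Therefore $u^+=x(\omega'-Mu^+)$. Likewise $u^-=x(\omega''-Mu^-)$. The two arguments differ by $-\tau M(y'-y'')$ on $\beta$ and agree on $\bar\beta$. Since $x(\cdot)$ is Lipschitz,

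$$|x'-x''|\le L\tau|y'-y''|.$$

In particular, $x/2$ is the only zero of $H_0$ in $\Omega$. Near it, $H_0$ is affine with the nonsingular matrix $2M_{\beta\beta}$. The degree of $H_\tau$ on the intersection of $\Omega$ with a large ball is therefore $\pm1$. So $H_1$ has a zero in $\Omega$, and this zero gives the decomposition and (3.8).

For general $\alpha$, apply what has been proved to $x+2a$, $y'+a$ and $y''+a$, where $a$ is a large multiple of $e^\alpha$. By (3.8), both parts of $x+2a$ are positive on $\alpha$. Now use (R3) and subtract $a$ from each part. ∎

**Definition 3.6.** Let $c>0$. A function $f:V_\alpha\to R$ is *$(\alpha,c)$-admissible* if it is continuous, sublinear, linear on $R^\alpha$, and satisfies

$$f(y)-f(x)\ge c|y-x|\qquad\text{whenever }x\lhd_\alpha y .$$

Such a function obeys $f(x+a)=f(x)+f(a)$ for $a\in R^\alpha$.

**Proposition 3.7.** Let $p\in R^n$ and $c>0$. Let $g(x)$ be the supremum of $c\operatorname{len}+p^Tx^N$ over all $\alpha$-chains from $x$. If $g$ is finite on $V_\alpha$, then it is $(\alpha,c)$-admissible and $g(x)\ge p^Tx$, with equality on $R^\alpha$.

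**Proof:** The chain with no steps gives the lower bound. Prefixing a step gives the inequality in Definition 3.6. By (R2), $g$ is positively homogeneous and $g(x+a)=g(x)+p^Ta$ for $a\in R^\alpha$. By Proposition 3.5, a chain from $y'+y''$ is the termwise sum of chains from $y'$ and from $y''$. Hence $g$ is subadditive.

Suppose that $x\lhd_\alpha y$ and $y^j\to y$ in $V_\alpha$. After a translation, we may assume that $x$ and $y$ are positive on $\alpha$. Take $q$ as in (R1), and put $x^j=x(q+My-My^j)$. Then $x^j\to x$, and $x^j\lhd_\alpha y^j$ for large $j$. Repeating this along a chain shows that $g$ is lower semicontinuous. Theorem 2.4 gives continuity. ∎

We now pass from convex functions to polyhedral ones.

**Theorem 3.8.** Let $f$ be $(\alpha,c)$-admissible, $0<c'<c$ and $\varepsilon>0$. Then there is a polyhedral $(\alpha,c')$-admissible function $F$ such that

$$f(x)\le F(x)\le f(x)+\varepsilon\|x_{\bar\alpha}\|\qquad(x\in V_\alpha).$$

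**Proof:** We use downward induction on $\alpha$. If $\bar\alpha$ is empty, $f$ is linear and we take $F=f$. Otherwise put

$$\delta=\min\{\varepsilon/3,(c-c')/4\},\qquad \Sigma=\{x\ge0:x_\alpha=0,\ \|x\|=1\}.$$

Fix $z\in\Sigma$. Let $\gamma=\alpha\cup\operatorname{supp}z$, let $\mu$ be the least positive component of $z$, and let $\theta=\sqrt{1-\mu^2}$. Choose $\lambda\in(1,2)$ with $\lambda\theta<1$, and then

$$0<\eta<\delta\min\{\mu,\ \lambda-1,\ 1-\lambda\theta\}.$$

By Theorem 2.4, $f$ has a linear minorant $p^Tx$ with $p^Tz\ge f(z)-\eta$. It agrees with $f$ on $R^\alpha$.

Take a $\gamma$-chain from a point $x\in V_\alpha$, and put $T=\operatorname{len}/\mu$. Adding $Tz$ places the chain in $V_\alpha$, where it is an $\alpha$-chain. Therefore

$$c\operatorname{len}\le f(x+Tz)-f(x^N+Tz)\le f(x)-p^Tx^N+T\eta\le f(x)-p^Tx^N+\delta\operatorname{len}.$$

Let $g$ be the function of Proposition 3.7 for $\gamma$, $p$ and $c-\delta$. We have shown that $g\le f$ on $V_\alpha$. So $g$ is finite on $V_\gamma=V_\alpha+R^\gamma$, and it is $(\gamma,c-\delta)$-admissible. By induction, there is a polyhedral $(\gamma,c-2\delta)$-admissible function $g_z$ with $g(x)\le g_z(x)\le g(x)+\eta\|x_{\bar\gamma}\|$.

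Define $\phi_z(x)=g_z(x)+\lambda\delta z^Tx$. This function is polyhedral and $(\gamma,c')$-admissible, and it agrees with $f$ on $R^\alpha$. It also satisfies:

(3.9a) $\phi_z\le f+3\delta$ on $\Sigma$;

(3.9b) $\phi_z(z)\ge f(z)-\eta+\lambda\delta>f(z)+\delta$;

(3.9c) $\phi_z(x)<f(x)+\delta$ if $x\in\Sigma$ vanishes at some index of $\operatorname{supp}z$.

For (3.9c), note that $z^Tx\le\theta$ for such $x$.

By (3.9b), finitely many of the relatively open sets $\{x\in\Sigma:\phi_z(x)>f(x)+\delta\}$ cover $\Sigma$. Let $F$ be the maximum of the corresponding $\phi_z$. Then $f+\delta<F\le f+3\delta$ on $\Sigma$. Scaling and translation give the required bounds on $V_\alpha$.

Finally, let $x\lhd_\alpha y$. If $x_{\bar\alpha}=0$, then $F(y)-F(x)\ge f(y)-f(x)\ge c|y-x|$. Otherwise we may assume that $x\in\Sigma$. Choose $\phi_z$ attaining the maximum at $x$. By (3.9c), $x$ is positive on $\operatorname{supp}z$, so $x\lhd_\gamma y$ by (R3). Hence

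$$F(y)-F(x)\ge\phi_z(y)-\phi_z(x)\ge c'|y-x| . \qquad ∎$$

## 4. CHARACTERIZATION OF $\mathcal C_\infty$

Before the main theorem, we show that no translation-invariant ordering leads outside $\mathcal C$. The test vectors and the columns of $X$ below come from Pang's proof of Theorem 2.1. The equality $\mathcal C_1=\mathcal C$ is close to the dual characterization of Klaus [8, Theorem 3.12].

**Proposition 4.1.** Let $q^k=e^k-Me^k$. Suppose that, under some translation-invariant partial ordering, each of the $n$ sets $X(q^k,M)$ has a least element $\bar x^k$ that solves $(q^k,M)$. Then $M\in\mathcal C$. Consequently $\mathcal C_1=\mathcal C$.

**Proof:** Let $T_k$ be the polyhedral cone generated by $X(q^k,M)-\bar x^k$. If $u\in T_k$, then $0\preceq u/j$ for large integers $j$. Adding $j$ copies gives $0\preceq u$. So the polyhedral cone $T=\sum T_k$ is pointed, and some linear form $p^Tu$ is positive on $T\setminus\{0\}$. Since $T$ contains $\{u\ge0:Mu\ge0\}$, Farkas' lemma gives $p=r+M^Ts$ with $r,s\ge0$.

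The point $e^k$ is feasible for $(q^k,M)$ but is not a solution. Thus $X_{\cdot k}=e^k-\bar x^k$ belongs to $T\setminus\{0\}$. Also $MX_{\cdot k}=e^k-(q^k+M\bar x^k)$. Therefore $X$ and $Y=MX$ are Z-matrices, and $r^TX+s^TY=p^TX>0$.

If $M\in\mathcal C_1$ with $G=p^T$, use the ordering in which $x\preceq y$ means $x=y$ or $p^Tx<p^Ty$. Conversely, if $M\in\mathcal C$, take for $G$ a linear form that is positive on the nonzero vectors of the cone in Theorem 2.1. ∎

Let $C_0$ be the simplicial cone $\{(u,\tau)\in R^n\times R:\ \tau\ge0,\ u+\tau e\ge0\}$.

**Theorem 4.2.** For any $M\in R^{n\times n}$, the following are equivalent:

(4.1a) Some closed partial ordering of $R^n$ is adapted to $M$.

(4.1b) $M$ has a tiling for which there is a constant $\kappa$ such that every chain satisfies $\operatorname{len}\le\kappa(|x^0|+|x^N|)$.

(4.1c) $M\in\mathcal C_\infty$.

(4.1d) There is a matrix $G$ such that, for every $q\in Q$, the feasible set of (1.1) has a least element $(\bar x,\bar t)$ under the ordering induced by $C_0$, and $\bar x$ solves $(q,M)$.

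**Proof:** (4.1a) $\Rightarrow$ (4.1b). Apply Proposition 3.2, and then Proposition 3.4 with $\alpha=\emptyset$.

(4.1b) $\Rightarrow$ (4.1c). Take $\alpha=\emptyset$, $c=1$ and $p=-\kappa e$ in Proposition 3.7. Then $g(x)\le\kappa|x|$, so $g$ is $(\emptyset,1)$-admissible. Theorem 3.8 and a rescaling give a function $f(x)=\max_j(Gx)_j$ such that

$$f(y)-f(x)\ge|y-x|\qquad\text{whenever }x\lhd y. \tag{4.2}$$

By (R1), $x(q)$ is the unique minimizer of $f$ on $X(q,M)$ for every $q\in Q$.

(4.1c) $\Rightarrow$ (4.1d). The tangent cone to the feasible set of (1.1) at its optimal solution is determined by the active constraints. So only finitely many such cones occur as $q$ varies. By uniqueness of the optimum, each nonzero $(u,\tau)$ in one of them has $\tau>0$. Hence $\tau\ge c|u|$ on all of them, for some $c>0$. After $G$ is replaced by $G/c$, all these cones lie in $C_0$.

(4.1d) $\Rightarrow$ (4.1a). Put $f(x)=\max_j(Gx)_j$, and let $x\preceq y$ mean that $(y-x,f(y)-f(x))\in C_0$. This is a closed partial ordering. Since $\bar t=f(\bar x)$, the point $\bar x$ is least in $X(q,M)$. ∎

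The next theorem gives two large families in $\mathcal C_\infty$. The first includes the transposes of the P-matrices in $\mathcal C$, which underlie the pivoting method of Pang and Chandrasekaran [13].

**Theorem 4.3.**

(i) If $M\in\mathcal C_\infty$ and $Q=R^n$, then $M$ is a P-matrix.

(ii) A P-matrix belongs to $\mathcal C_\infty$ if and only if its transpose does.

(iii) Every symmetric positive definite matrix belongs to $\mathcal C_\infty$.

**Proof:** (i) Take a tiling. By (3.1), the closed set $S$ is also open, so $S=R^n$. Thus $\Phi$ is bijective, and Theorem 2.2 applies.

Now let $M$ be a P-matrix. Its only tiling is the family of all index sets. So $x\lhd y$ means that $x,y\ge0$ and $My\ge Mx$ on $\operatorname{supp}x$. By the preceding proof, $M\in\mathcal C_\infty$ exactly when some polyhedral $f$ satisfies (4.2). We prove (ii) and (iii) by induction on $n$. The case $n=1$ is clear. We need three observations.

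*Schur complements.* Fix $k$, and let $\hat x$ denote $x$ with its $k$-th component deleted. Let $N_k$ be the Schur complement of $M_{kk}$, and put $b=\widehat{Me^k}/M_{kk}$. Then

$$\widehat{Mu}=N_k\hat u+(Mu)_k\,b. \tag{4.3}$$

Let $E\xi$ be the vector $u$ with $\hat u=\xi$ and $(Mu)_k=0$. If $\xi\lhd\xi'$ for $N_k$, then $e^k+tE\xi\lhd e^k+tE\xi'$ for small $t>0$. So if a polyhedral $f$ satisfies (4.2) for $M$, its directional derivative $\xi\mapsto f'(e^k;E\xi)$ does so for $N_k$. Thus $M\in\mathcal C_\infty$ implies $N_k\in\mathcal C_\infty$.

*Local functions.* Suppose that a polyhedral $\psi$ satisfies (4.2) for $N_k$. Choose $d\ge0$ with $N_kd\ge b$. Let $x\lhd y$ with $x_k>0$, and put $u=y-x$ and $\tau=(Mu)_k\ge0$. By (4.3), $\hat x\lhd\hat y+\tau d$ for $N_k$. Hence

$$\psi(\hat y)+\tau\psi(d)-\psi(\hat x)\ge|\hat u|-\tau|d| .$$

The function $\psi(\hat x)+(1+|d|+\psi(d))(Mx)_k$ therefore increases by at least $|\hat u|+|(Mu)_k|$ from $x$ to $y$. This expression is a norm of $u$. So a positive multiple $\chi_k$ of the function satisfies (4.2) whenever $x_k>0$.

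*Patching.* Let $\Delta=\{x\ge0:|x|=1\}$. Suppose that every $N_k$ is in $\mathcal C_\infty$, and that a finite set $W$ of nonzero nonnegative vectors has this property:

(4.4) For each $x\in\Delta$, the maximum of $s^TMx$ over $s\in W$ is positive, and every maximizer is supported in $\operatorname{supp}x$.

Choose $k(s)\in\operatorname{supp}s$, and put

$$F(x)=\max_{s\in W}\big[s^TMx+\varepsilon\chi_{k(s)}(x)\big].$$

Each set $\{x\in\Delta:\operatorname{supp}s\not\subseteq\operatorname{supp}x\}$ is compact. So for small $\varepsilon>0$, the function $F$ is positive on $\Delta$, and every $s$ attaining $F(x)$ is supported in $\operatorname{supp}x$. It follows that $F(y)-F(x)\ge\varepsilon|y-x|$ when $0\ne x\lhd y$. Positivity on $\Delta$ covers the case $x=0$. A multiple of $F$ thus satisfies (4.2), and $M\in\mathcal C_\infty$.

(ii) Let a polyhedral $g$ satisfy (4.2) for $M^T$. Each $N_k^T$ is in $\mathcal C_\infty$, and so is each $N_k$ by induction. Since $0\lhd s$, we have $g(s)\ge|s|$ for $s\ge0$. Let $W$ be the set of nonzero vertices of the polytope $\{s\ge0:g(s)\le1\}$.

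For $x\in\Delta$, the maximum of $s^TMx$ over this polytope is positive by (2.2c). Let $s$ attain it, and put $\beta=\operatorname{supp}x$. Let $s'\in R^\beta$ solve the problem $(-(M^Ts)_\beta,(M^T)_{\beta\beta})$. Then $s'\lhd s$ for $M^T$, and $s'^TMx\ge s^TMx>0$. If $s'\ne s$, then $g(s')<1$, and a multiple of $s'$ is better than $s$. So $s=s'$, which proves (4.4).

(iii) Each $N_k$ is symmetric positive definite, and so lies in $\mathcal C_\infty$ by induction. Write $\|x\|_M=(x^TMx)^{1/2}$. For $z\in\Delta$, put $s_z=\lambda_z z/\|z\|_M$. By the Cauchy–Schwarz inequality and compactness, we can choose $\lambda_z>1$ so that $s_z^TMx<\|x\|_M$ for all $x\in\Delta$ with $\operatorname{supp}z\not\subseteq\operatorname{supp}x$. The sets $\{x\in\Delta:s_z^TMx>\|x\|_M\}$ form an open cover of $\Delta$. A finite subcover gives a set $W$ satisfying (4.4). ∎

We close with three examples. The first shows that $\mathcal C_\infty$ is strictly larger than $\mathcal C$, and that $G$ may need exponentially many rows.

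**Example 1.** Consider

$$M=\begin{pmatrix}1&-1&0\\0&1&1\\1&-1&1\end{pmatrix},\quad X=\begin{pmatrix}1&0&-1\\0&1&0\\0&-1&1\end{pmatrix},\quad Y=\begin{pmatrix}1&-1&0\\-1&2&0\\0&0&1\end{pmatrix}.$$

Here $M$ is a P-matrix, $M^TX=Y$ and $(1,3,2)X>0$. Let $M^{(k)}$ be the direct sum of $k$ copies of $M$. Its transpose is in $\mathcal C$, so $M^{(k)}\in\mathcal C_\infty$ by Theorem 4.3.

The vectors $(0,1,0)^T$, $(1,0,-1)^T$ and $(-1,-1,1)^T$ sum to zero, and each satisfies $Mu\ge0$ on its support. Choose one of them in each block, and let $\beta$ be the union of their supports. Suppose that $G$ witnesses $M^{(k)}\in\mathcal C_m$. Some row $p^T$ of $G$ agrees with $\max_j(Gx)_j$ on a nonempty relatively open subset of $R^\beta\cap R^{3k}_+$. For $x$ in this subset and each chosen $u$, placed in its block, we have $x\lhd x+tu$ for small $t>0$. Hence $p^Tu>0$.

One row can be positive on at most two of the three vectors in each block. It therefore serves at most $2^k$ of the $3^k$ choices, and $m\ge(3/2)^k$. In particular, $M\notin\mathcal C$.

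**Example 2.** The P-matrix

$$M=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}$$

satisfies $e^1\lhd e^2\lhd e^3\lhd e^1$. No partial ordering at all is adapted to it.

**Example 3.** Closedness cannot be omitted from (4.1a). Let

$$M=\begin{pmatrix}-1&2\\2&-1\end{pmatrix}.$$

Since $Me=e$, we have $Q=R^2$. As $M$ is not a P-matrix, $M\notin\mathcal C_\infty$.

Put $b=Mx$, and order $R^2$ lexicographically by $(\min(b_1,b_2),\max(b_1,b_2),b_1)$. Suppose that $q_1\ge q_2$; the other case is symmetric. The minimum of the first key on $X(q,M)$ is $-q_1$. The feasible points with $b_1=-q_1$ form a half-line along which $b_2$ increases. On it $b_2\ge b_1$, that is, $x_1\ge x_2$. Its endpoint therefore satisfies $b_2=-q_2$ or $x_2=0$, and so solves $(q,M)$. The least element is this endpoint or, when $q_1=q_2$, possibly its mirror image. Thus the ordering is adapted to $M$.
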